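# A short regret analysis for AMSGrad with constant momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Alacaoglu, Malitsky, Mertikopoulos and Cevher (2020) proved a data-dependent regret bound for projected AMSGrad with a constant momentum parameter $\beta_1$. We give a simpler, self-contained proof of their theorem, with the same assumptions and constants. It consists of the optimality condition of the projection, tested at two points, and two one-step inequalities for the squared momentum. A few more lines remove the factor $\sqrt{1+\log T}$, which answers a question from their paper, and also remove the condition $\beta_1^2<\beta_2$.

## 1 Introduction

Adam (Kingma & Ba, 2015) builds its steps from exponential moving averages of the gradients and of their squares, with parameters $\beta_1$ and $\beta_2$. Reddi et al. (2018) showed that it can suffer linear regret and introduced AMSGrad as a remedy. Their guarantee needs $\beta_1$ to decay, although implementations keep it fixed.

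Alacaoglu et al. (2020a, Theorem 1) closed this gap. Their proof uses four lemmas and estimates three parts of the regret separately. It is natural to ask how much of this work a constant $\beta_1$ really requires.

We show that most of it can be avoided by making two choices. We pair the momentum $m_t$ with the point $x_{t+1}$ that it produces, and we compare the moving averages through their recursions instead of expanding them.

**Our contributions.** We reprove the AMSGrad theorem of Alacaoglu et al. (2020a) exactly as stated there (Theorem 1). The complete argument is in Sections 3.2 and 3.3, and it uses no result from the literature on adaptive methods.

As by-products, we remove the logarithmic factor (Corollary 1), recover their bound for AdamNC (Theorem 2), and cover all $\beta_1,\beta_2\in[0,1)$ (Proposition 1). These are proved in Appendix A and are not needed for Theorem 1.

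### 1.1 Problem Setup

In round $t$, the learner plays $x_t\in\mathcal X$ and then receives a loss $f_t$. Its regret after $T$ rounds is
$$
R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).
$$

> **Assumption 1.**
>
> ▷ The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with $\ell_\infty$-diameter $D$.
>
> ▷ Each $f_t\colon\mathcal X\to\mathbb R$ is convex and lower semicontinuous, and $g_t\in\partial f_t(x_t)$.

If $x$ attains the minimum above, convexity gives
$$
R(T)\le\sum_{t=1}^T\langle g_t,x_t-x\rangle. \tag{1}
$$

### 1.2 Preliminaries

Products, quotients, powers, absolute values, maxima and inequalities of vectors are taken coordinate by coordinate. We write $g_{t,i}$ for coordinate $i$ of $g_t$, and $\mathbf 1=(1,\dots,1)$. For a vector $h>0$, let
$$
\|z\|_h^2=\langle hz,z\rangle,\qquad P^h_{\mathcal X}(z)=\operatorname*{argmin}_{y\in\mathcal X}\|y-z\|_h^2 .
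$$
Multiplying $h$ by a positive scalar does not change $P_{\mathcal X}^h$. The first-order optimality condition for $p=P^h_{\mathcal X}(z)$ is
$$
\langle h(z-p),\,y-p\rangle\le 0\qquad\text{for all }y\in\mathcal X. \tag{2}
$$

## 2 Related work

### 2.1 Convex world

The closest work is Alacaoglu et al. (2020a). Theorems 1 and 2 are theirs, and so is the idea of substituting the recursion for $m_t$ before making any estimate. Our identity (3) is another arrangement of that substitution. We know of no simpler proof of Theorem 1 in later work. Alacaoglu et al. (2020b) reuse the original decomposition for weakly convex problems, while Tao et al. (2021) study a different, heavy-ball update.

Splitting regret into a *forward regret*, evaluated at $x_{t+1}$, and a stability term is standard without momentum (Saha et al., 2012; Joulani et al., 2017). Our potential $\Phi_t$ records the usual telescoping argument for growing metrics (Zinkevich, 2003; Duchi et al., 2011). What we add is the observation that, in this form, the argument absorbs a constant $\beta_1$ with no further estimate. The square-root telescoping in Appendix A is the classical argument of Auer et al. (2002, Lemma 3.5), applied to the momenta instead of the gradients.

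Heilman & Mohanty (2026) show that projected Adam can have nonvanishing average regret for every $\beta_1,\beta_2\in[0,1)$. For AMSGrad they quote the guarantee of Alacaoglu et al. (2020a), which assumes $\beta_1^2<\beta_2$. Section 4 extends that guarantee to the whole parameter range.

### 2.2 Nonconvex world

Défossez et al. (2020) give a simple analysis of Adam and Adagrad with momentum for smooth stochastic problems. It bounds gradient norms and does not address regret under constraints.

One of our ingredients is familiar in this setting. The pointwise bound (7) appears, with the same constant, in the proof of Lemma 9 of Alacaoglu et al. (2020a). There it is derived from expanded sums and used only for the nonconvex theorem. We derive it by induction and use it for the regret bound.

## 3 Main results

### 3.1 Dissection of the existing analysis

The proof of Alacaoglu et al. (2020a) has two halves. The first writes the right-hand side of (1) as
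$$
\sum_{t=1}^T\langle m_t,x_t-x\rangle+\frac{\beta_1}{1-\beta_1}\sum_{t=1}^{T-1}\langle m_t,x_t-x_{t+1}\rangle+\frac{\beta_1}{1-\beta_1}\langle m_T,x_T-x\rangle .
$$
These terms are bounded by telescoping, nonexpansiveness and Young's inequality, respectively. The size of the momentum enters all three bounds and the diameter enters two, so the coefficients must then be collected and rounded up.

We work instead with $a_t=\langle m_t,x_{t+1}-x\rangle$. Since $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$, we have
$$
(1-\beta_1)\langle g_t,x_t-x\rangle=\langle m_t,x_t-x_{t+1}\rangle+a_t-\beta_1a_{t-1}. \tag{3}
$$
The last term is the one that forced $\beta_1\to0$ in Reddi et al. (2018). Here it needs no estimate, because the previous round contributes $+a_{t-1}$ and the net coefficient is positive. Upper bounds on $a_t$ therefore suffice, and (2) provides them. The momentum and the diameter now enter once each.

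The second half bounds $\sum_t m_t^2/\sqrt{t\hat v_t}$, where $\hat v_t$ is the running maximum of the second moment $v_t$. Lemmas 2–4 of Alacaoglu et al. (2020a) expand both moving averages, apply a three-factor Hölder inequality with exponents $(4,4,2)$, treat vanishing denominators, and exchange the order of a double sum over time.

We replace all of this by two facts: $|m_t|$ is at most a constant times $\sqrt{v_t}$, and averaging does not increase a sum of squares. Each comes from one step of the recursion.

### 3.2 A key lemma

**Lemma 1.** *Let $\mathcal X$ be as in Assumption 1, let $\beta_1\in[0,1)$, and let $0<h_1\le h_2\le\cdots$ be vectors. Starting from $x_1\in\mathcal X$ and $m_0=0$, set*
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=P^{h_t}_{\mathcal X}(x_t-m_t/h_t).
$$
*Then, for every $x\in\mathcal X$,*
$$
(1-\beta_1)\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\frac{D^2}{2}\sum_{i=1}^d h_{T,i}+\sum_{t=1}^T\|m_t\|_{1/h_t}^2 .
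$$

*Proof.* Put $\delta_t=x_t-x_{t+1}$. Condition (2) reads
$$
\langle m_t,x_{t+1}-y\rangle\le\langle h_t\delta_t,x_{t+1}-y\rangle\qquad\text{for all }y\in\mathcal X .
$$

• *Bound for $\langle m_t,\delta_t\rangle$.* The choice $y=x_t$ and Cauchy–Schwarz give $\|\delta_t\|_{h_t}^2\le\langle m_t,\delta_t\rangle\le\|m_t\|_{1/h_t}\|\delta_t\|_{h_t}$. Hence $\|\delta_t\|_{h_t}\le\|m_t\|_{1/h_t}$, and
$$
\langle m_t,\delta_t\rangle\le\|m_t\|_{1/h_t}^2. \tag{4}
$$

• *Bound for $a_t$.* Let $h_0=0$ and $\Phi_t=\frac12\langle h_t,\,D^2\mathbf 1-(x_{t+1}-x)^2\rangle\ge0$. The choice $y=x$ gives
$$
a_t\le\langle h_t\delta_t,x_{t+1}-x\rangle\le\tfrac12\|x_t-x\|_{h_t}^2-\tfrac12\|x_{t+1}-x\|_{h_t}^2\le\Phi_t-\Phi_{t-1}. \tag{5}
$$
Indeed, the second inequality has slack $\frac12\|\delta_t\|_{h_t}^2$, and the third has slack $\frac12\langle h_t-h_{t-1},D^2\mathbf 1-(x_t-x)^2\rangle\ge0$.

Since $a_0=\Phi_0=0$, inequality (5) yields
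$$
\sum_{t=1}^T(a_t-\beta_1a_{t-1})=a_T+(1-\beta_1)\sum_{t=1}^{T-1}a_t\le\Phi_T-\beta_1\Phi_{T-1}\le\frac{D^2}{2}\sum_{i=1}^dh_{T,i}.
$$
Summing (3) over $t$ and using (4) completes the proof. ∎

### 3.3 AMSGrad

> **Algorithm 1: AMSGrad** (Reddi et al., 2018)
>
> **Input:** $x_1\in\mathcal X$, $\alpha>0$, $\alpha_t=\alpha/\sqrt t$, $m_0=v_0=0$, $\hat v_0=\varepsilon\mathbf 1$.
>
> **For** $t=1,2,\dots$
> 1. $g_t\in\partial f_t(x_t)$
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> 4. $\hat v_t=\max(\hat v_{t-1},v_t)$
> 5. $x_{t+1}=P_{\mathcal X}^{\hat v_t^{1/2}}\big(x_t-\alpha_t\hat v_t^{-1/2}m_t\big)$

**Theorem 1** (Alacaoglu et al., 2020a, Theorem 1). *Let Assumption 1 hold. Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\gamma=\beta_1^2/\beta_2<1$ and $\varepsilon>0$. Then, for every $T\ge1$, AMSGrad satisfies*
$$
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\frac{\alpha\sqrt{1+\log T}}{\sqrt{(1-\beta_2)(1-\gamma)}}\sum_{i=1}^d\sqrt{\sum_{t=1}^Tg_{t,i}^2}.
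$$

*Proof.* AMSGrad is the iteration of Lemma 1 with $h_t=\sqrt{t\hat v_t}/\alpha$, which is positive and nondecreasing. By (1),
$$
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\frac{\alpha}{1-\beta_1}\sum_{i=1}^d\sum_{t=1}^T\frac{m_{t,i}^2}{\sqrt{t\hat v_{t,i}}}. \tag{6}
$$
Define
$$
C=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\gamma)}},\qquad M_t=\sum_{s=1}^tm_s^2,\qquad Q_t=\sum_{s=1}^tg_s^2 .
$$

• *Bound for $m_t^2$.* We have $m_t=\sqrt\gamma\cdot\sqrt{\beta_2}\,m_{t-1}+\sqrt{1-\gamma}\cdot C\sqrt{1-\beta_2}\,g_t$, so Cauchy–Schwarz gives
$$
m_t^2\le\beta_2m_{t-1}^2+C^2(1-\beta_2)g_t^2 .
$$
The sequence $C^2v_t$ satisfies this recursion with equality and also starts at $0$. By induction,
$$
m_t^2\le C^2v_t\le C^2\hat v_t. \tag{7}
$$

• *Bound for $M_t$.* Convexity of the square gives $m_s^2\le\beta_1m_{s-1}^2+(1-\beta_1)g_s^2$. Summing over $s\le t$, and then using $M_{t-1}\le M_t$, we get
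$$
M_t\le\beta_1M_{t-1}+(1-\beta_1)Q_t,\qquad\text{hence}\qquad M_t\le Q_t. \tag{8}
$$

Now (7), Cauchy–Schwarz and (8) give, in this order,
$$
\sum_{t=1}^T\frac{m_t^2}{\sqrt{t\hat v_t}}\le C\sum_{t=1}^T\frac{|m_t|}{\sqrt t}\le C\Big(\sum_{t=1}^T\frac1t\Big)^{1/2}\sqrt{M_T}\le C\sqrt{1+\log T}\,\sqrt{Q_T}.
$$
Substituting this into (6) proves the theorem. ∎

After their Corollary 1, Alacaoglu et al. (2020a) ask whether the logarithm can be removed without weakening the dependence on the gradients. It can. By (7), the denominator $\sqrt{t\hat v_t}$ is at least $\sqrt{M_t}/C$, and $\sqrt{M_t}$ is the Adagrad denominator for the sequence $(m_t)$.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\frac{2\alpha}{\sqrt{(1-\beta_2)(1-\gamma)}}\sum_{i=1}^d\sqrt{\sum_{t=1}^Tg_{t,i}^2}.
$$

### 3.4 AdamNC

AdamNC (Reddi et al., 2018) is Algorithm 1 with steps 3 and 4 replaced by
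$$
\hat v_t=v_t=\frac1t\Big(\varepsilon\mathbf 1+\sum_{s=1}^tg_s^2\Big).
$$
The original analysis of this method uses two further lemmas. In ours, (8) already shows that $\sqrt{tv_t}\ge\sqrt{M_t}$, so the proof of Corollary 1 applies.

**Theorem 2** (Alacaoglu et al., 2020a, Theorem 2). *Let Assumption 1 hold, and let $\beta_1\in[0,1)$ and $\varepsilon>0$. Then AdamNC satisfies*
$$
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^dv_{T,i}^{1/2}+\frac{2\alpha}{1-\beta_1}\sum_{i=1}^d\sqrt{\sum_{t=1}^Tg_{t,i}^2}.
$$

## 4 Extensions

The condition $\gamma<1$ was used only to obtain (7). The proof of Corollary 1 needs that inequality only after summation over time, and a summed version remains true when $\beta_2$ is small.

**Proposition 1.** *Let Assumption 1 hold, and let $0\le\beta_2\le\beta_1<1$ and $\varepsilon>0$. Then AMSGrad satisfies*
$$
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\frac{2\alpha}{1-\beta_1}\sum_{i=1}^d\sqrt{\sum_{t=1}^Tg_{t,i}^2}.
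$$

If instead $\beta_2>\beta_1$, then $\gamma<1$ and Corollary 1 applies. When $\|g_t\|_\infty\le G$ for all $t$, we also have $\hat v_{T,i}\le\max(\varepsilon,G^2)$. With bounded gradients, AMSGrad therefore has regret $\mathcal O(\sqrt T)$ for every pair $\beta_1,\beta_2\in[0,1)$.

## References

Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., and Cevher, V. A new regret analysis for Adam-type algorithms. *ICML*, PMLR 119:202–210, 2020a. Statement numbers refer to arXiv:2003.09729.

Alacaoglu, A., Malitsky, Y., and Cevher, V. Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650, 2020b.

Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1):48–75, 2002.

Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.

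Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

Heilman, S. and Mohanty, S. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

Joulani, P., György, A., and Szepesvári, C. A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds. arXiv:1709.02726, 2017.

Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.

Reddi, S. J., Kale, S., and Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.

Saha, A., Jain, P., and Tewari, A. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

Tao, W., Long, S., Wu, G., and Tao, Q. The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods. arXiv:2102.07314, 2021.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

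## A Proofs

The three remaining results share one estimate. Suppose that $M_t\le c^2\,t\hat v_t$ for some $c>0$ and all $t\ge1$. Then
$$
m_t^2=\big(\sqrt{M_t}+\sqrt{M_{t-1}}\big)\big(\sqrt{M_t}-\sqrt{M_{t-1}}\big)\le2c\sqrt{t\hat v_t}\,\big(\sqrt{M_t}-\sqrt{M_{t-1}}\big).
$$
Dividing by $\sqrt{t\hat v_t}>0$, summing, and using (8), we obtain
$$
\sum_{t=1}^T\frac{m_t^2}{\sqrt{t\hat v_t}}\le2c\sqrt{M_T}\le2c\sqrt{Q_T}. \tag{9}
$$
Inequality (8) depends only on the recursion for $m_t$, and (6) holds whenever $t\hat v_t$ is positive and nondecreasing. In each case below, it therefore suffices to find $c$ and insert (9) into (6).

### A.1 Proofs for AMSGrad

*Proof of Corollary 1.* By (7), $m_s^2\le C^2\hat v_s\le C^2\hat v_t$ for all $s\le t$. Thus $M_t\le C^2\,t\hat v_t$, and we take $c=C$. ∎

*Proof of Proposition 1.* By (8), $M_{t-1}\le M_t\le Q_t$. Since $\beta_2\le\beta_1$, the first part of (8) gives
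$$
M_t\le\beta_1M_{t-1}+(1-\beta_1)Q_t\le\beta_2M_{t-1}+(1-\beta_2)Q_t .
$$
The sums $V_t=\sum_{s=1}^tv_s$ satisfy $V_t=\beta_2V_{t-1}+(1-\beta_2)Q_t$, with $V_0=M_0=0$. By induction, $M_t\le V_t\le t\hat v_t$, and we take $c=1$. ∎

### A.2 Proof for AdamNC

*Proof of Theorem 2.* Here $t\hat v_t=\varepsilon\mathbf 1+Q_t$ is positive and nondecreasing. It is at least $M_t$ by (8), so we take $c=1$. ∎
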